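# What Item Frequency Is Worth: Instance-Optimal Differentially Private Set Union

Claude

*Autonomous unpublished manuscript*

## Abstract

Carvalho, Wang and Gondara proposed using each user's local item frequencies, as a proxy for the global ones, in differentially private set union. We determine what any mechanism can gain from this information in the Poisson and negative binomial models of text. For every frequency distribution and every item $x$, we show that the best probability of releasing $x$ with $n$ users is $\min\{1,nR(x)\}$, up to a polylogarithmic factor in the number of users and an additive term proportional to $\delta$. Here $R(x)$ is an explicit series resistance formed by the items rarer than $x$. No mechanism that treats labels symmetrically does better, even one designed for the distribution. A single polynomial-time mechanism attains the bound for all items at once without knowing the distribution. For documents of length $m$ under Zipf's law with exponent $s$, the optimal output size is $\tilde\Theta(\min\{(nm)^{1/s},(n^2m)^{1/(s+1)},n^2/a\})$, where $a$ is the variance of the ratio of local to global rates. Discarding the frequencies has the same effect as setting $a=1$.

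## 1 Introduction

Before a private corpus can be used to count words or train a model, its vocabulary must be published. This is a set union over users, and a single published word can expose its author. Differential Privacy (DP) (Dwork et al. 2006) limits such exposure. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if

$$\Pr[\mathcal A(D)\in E]\le e^{\varepsilon}\Pr[\mathcal A(D')\in E]+\delta$$

for every event $E$ and all databases $D,D'$ related by adding or removing one user.

Most set union mechanisms begin by reducing each user's document to a set. Carvalho, Wang, and Gondara (2022) argued that the discarded counts are useful, since a word that one user repeats is likely to be common among the others. Their greedy mechanism GW released up to about 10% more words in experiments. Their proposal raises two questions. How much is local frequency worth, and which mechanism extracts all of its value?

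### 1.1 Set Union with Item Frequency

**Problem 1.** *Let $U$ be a countable universe. The record of user $i$ is a count array $C_i:U\to\{0,1,\dots\}$ with finite support $W_i$. Design a mechanism that is $(\varepsilon,\delta)$-DP on all databases, always outputs a subset of $\cup_iW_i$, and releases each item with the largest possible probability.*

Below, "mechanism" includes the subset requirement, and $0<\varepsilon\le1$. Privacy is always worst case. Utility is measured in the following model.

**Model.** The items have arbitrary global *rates* $\lambda_x\ge0$ with $\sum_x\lambda_x\le m$, where $m\ge1$. All counts are independent. The count $C_i[x]$ is Poisson with mean $\lambda_xG_{i,x}$, where $G_{i,x}$ is Gamma distributed with mean $1$ and variance $a\in[0,1]$. For $a=0$, each user holds a Poisson number of independent tokens from a common distribution. For $a>0$, users have their own rates, as in the negative binomial model of Church and Gale (1995). A count with rate $\lambda$ has standard deviation $v(\lambda)=\sqrt{\lambda+a\lambda^2}$.

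**Competitors.** A mechanism is *symmetric* if $\mathcal A(\tau D)$ is distributed as $\tau\mathcal A(D)$ for every transposition $\tau$ of two items. Its designer may know $a$ and the entire multiset of rates, but not which label carries which rate. A mechanism is *set-only* if it reads only the sets $W_i$.

**Resistance.** Fix a number of users $n$. Let $L\ge\max\{L_0,\ln(144nm/\delta)\}$ be an integer, where $L_0$ is a large absolute constant, and put $\kappa=nL^3$. The *position* of a rate is

$$z(\lambda)=\int_0^\lambda\frac{\sqrt\kappa}{2v(t)}\,dt,$$

which equals $\sqrt{\kappa\lambda}$ when $a=0$. The *level* of item $x$ is $\ell(x)=\lfloor z(\lambda_x)\rfloor$. Let $N_j$ be the number of items on level $j$. With $1/0=\infty$, define

$$R(\lambda)=\sum_{j=1}^{\lfloor z(\lambda)\rfloor-1}\frac1{N_j},\qquad R(x)=R(\lambda_x).\tag{1}$$

Think of each item as a unit resistor. Items on one level are connected in parallel, and the levels below $x$ are connected in series.

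### 1.2 Contributions

**An optimal release probability.** With $n$ users, every symmetric mechanism releases $x$ with probability at most $\min\{1,nR(x)\}+O(n\delta\sqrt m)$ (Theorem 2). The bound holds at each fixed distribution, with no smoothness or tail assumption.

**One mechanism for all distributions.** With $O(nL^9/\varepsilon)$ users, our mechanism **RT** releases every $x$ with probability at least $\min\{1,nR(x)\}-\delta$ (Theorem 1). Because the comparison is item by item, it covers output size, covered mass and every other nonnegative additive objective.

**The value of public data.** If public data sorts the items into classes, the same law holds with $N_j$ counted within the class of $x$ (Theorem 3).

**The value of frequency.** For items with $\lambda_x\le1$, the sets alone attain the optimal law (Theorem 4). For more frequent items the gain from counts can be polynomial. On Zipf data, symmetric set-only mechanisms release $\tilde O(n^2)$ items however long the documents are. Counts raise this ceiling by a factor of $1/a$, up to logarithms (Theorem 5).

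Section 2 reviews related work. Section 3 presents the mechanism and Section 4 proves its optimality. Section 5 treats knowledge transfer, and Section 6 evaluates the impact of frequency.

## 2 Related Work

Set union mechanisms usually give each user a bounded weight budget and threshold a noisy histogram. Examples are COUNT (Korolova et al. 2009), WEIGHTED and POLICY (Gopi et al. 2020), DP-SIPS (Swanberg, Desfontaines, and Haney 2023) and MAD (Chen et al. 2025). All of these are symmetric and set-only. GW uses counts to order a user's items. It gives positive weight to at most $2n$ items, because at most $n$ reach its cutoff and each user leaves at most one partly filled.

Desfontaines et al. (2022) found the optimal release probability when each user has one item, and Harrison and Manurangsi (2026) treat Rényi DP. With several items per user, Dick et al. (2025) showed that no mechanism is optimal on every database. Their competitor may be tailored to the labeled database, whereas ours knows the distribution up to relabeling. Dick, Joseph, and Raman (2026) bound the missing mass over a class of Zipfian databases of sets. Neither of these two works uses counts within a user.

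Repeated samples are known to help user-level private estimation (Liu et al. 2020; Kamath et al. 2026). The closest result of this kind is the general reduction of Ghazi et al. (2023). Applied to thresholding with one token per record, it finds the tokens of probability above roughly $1/(n\sqrt m)$, though not in polynomial time. Table 1 compares the resulting bounds.

*Table 1: Output size on Zipf data with exponent $s>1$, $a=0$ and fixed $\varepsilon$.*

| Mechanism | Uses counts | Items released |
|---|---|---|
| GW | Order only | at most $2n$ receive weight |
| COUNT, WEIGHTED, POLICY, DP-SIPS, MAD | No | $\tilde O(n^2)$, by Theorem 5 |
| Reduction of Ghazi et al. | Yes | guarantee of $\tilde\Omega((n^2m)^{1/(2s)})$ |
| **This work** | Yes | $\tilde\Theta(\min\{(nm)^{1/s},(n^2m)^{1/(s+1)}\})$, optimal |

Competing with an algorithm that knows the distribution up to relabeling follows Orlitsky and Suresh (2015) and Valiant and Valiant (2016). Ye, Feldman, and Talwar (2025) study other instance-wise benchmarks for private distribution estimation.

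Our mechanism uses propose-test-release (Dwork and Lei 2009), trimmed means (Bun and Steinke 2019), and a score built from nested outlier sets in the manner of Brown, Hopkins, and Smith (2023). The map $z$ is a classical variance-stabilizing transform (Anscombe 1948). Releasing everything above a gap in the counts (Zhu and Wang 2022) corresponds to $R=\infty$.

Our impossibility proof is a fingerprinting argument (Bun, Ullman, and Vadhan 2014; Steinke and Ullman 2017), and the $n^2$ scale for binary data is familiar from that literature. Those arguments draw the frequencies from a prior chosen for the proof. Here the frequencies are given, and we only exchange labels.

## 3 Main Algorithms

A threshold is expensive when many items lie near it. Our mechanism therefore spreads the threshold over all levels, giving each level a share proportional to its resistance. We first collect concentration facts and build a private subroutine. We then use the subroutine twice, to learn the resistances and to release items. Constants in $O(\cdot)$ do not depend on $L_0$.

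### 3.1 Local and Global Frequency

The function $z$ is concave, and

$$\sqrt{\frac{\kappa\lambda}{1+\lambda}}\le z(\lambda)\le\sqrt{\kappa\lambda},\qquad \frac{d\ln\lambda}{dz}=\frac2{\sqrt{I(\lambda)}},\quad\text{where } I(\lambda)=\frac{\kappa\lambda}{1+a\lambda}.\tag{2}$$

So $z\ge1$ implies $\lambda\ge1/\kappa$ and $I\ge1/2$. In that range, $\lambda$ and $v$ change by bounded factors when $z$ changes by a bounded amount.

A count $C$ with rate $\lambda$ and $v=v(\lambda)$ satisfies

$$\mathbb E[C(C-1)]\le2\lambda^2,\qquad \ln\mathbb E\,e^{t(C-\lambda)}\le v^2(e^{|t|}-1)^2\ \text{ whenever } v(e^{|t|}-1)\le\tfrac12.\tag{3}$$

Indeed, $\mathbb Ee^{tC}=(1-a\lambda(e^t-1))^{-1/a}$, read as a limit when $a=0$. Now use $a\lambda\le v$, the bound $-\ln(1-y)\le y+y^2$ for $|y|\le\frac12$, and $e^t-1-t\le(e^{|t|}-1)^2$.

The rest of Section 3 uses only (3), the independence of the counts, that users are identically distributed, that $\sum_x\lambda_x\le m$, and that $L\ge\max\{L_0,\ln(nm/\delta)\}$.

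**Lemma 1.** *(i) With probability at least $1-2e^{-20L}$, the mean of $b$ independent counts with rate $\lambda$ is within $O(v\sqrt{L/b}+(1+v)L/b)$ of $\lambda$.*

*(ii) If $0<\beta\le\frac1{10}$ and $|\lambda'-\lambda|\le\beta v+\beta^2$, then $|z(\lambda')-z(\lambda)|=O(\beta\sqrt\kappa)$. If also $\lambda\ge100\beta^2$, then $\lambda'\ge\lambda/2$.*

*Proof.* For $|t|\le1/(4+4v)$, (3) bounds the logarithm of the moment generating function by $4v^2t^2$. The Chernoff bound gives (i).

For (ii), suppose first that $\lambda\ge100\beta^2$. Then $\beta v+\beta^2\le\min\{\lambda/2,2\beta v\}$, and $z'\le\sqrt\kappa/v(\lambda)$ on $[\lambda/2,\infty)$. Otherwise $v=O(\beta)$, and concavity gives $|z(\lambda')-z(\lambda)|\le z(|\lambda'-\lambda|)=O(\beta\sqrt\kappa)$. □

Call an item *tiny* if $\lambda_x<e^{-10L}$. The mechanism will read at most $e^{2L}$ records. By (3), the expected number of tiny items with total count at least 2 in these records is at most $e^{4L}\sum_{x\text{ tiny}}\lambda_x^2\le e^{-5L}$. There are at most $e^{11L}$ other items, so Lemma 1(i) allows a union bound over those items and all records. We write "w.h.p." for probability $1-O(e^{-2L})$.

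### 3.2 Trimmed Update

Set

$$r=20L,\qquad h=2r+1,\qquad \Delta=10^{-3}L^{-3/2},\qquad \sigma=1/(10\sqrt L).$$

Consider $B+2h$ records and a nondecreasing function $\varphi$ with $\varphi(0)=0$. Sort the counts of item $x$ as $c_{(1)}\le\dots\le c_{(B+2h)}$, and define

$$M_t(x)=\frac1B\sum_{l=h+t+1}^{h+t+B}c_{(l)}\quad(|t|\le h),\qquad g_t(x)=\varphi(M_t(x))-\varphi(M_{-t}(x))\quad(0\le t\le h).$$

Record $i$ is *$t$-heavy* if $\sum_{x\in W_i}g_t(x)^2>\Delta^2$. Thus a user pays nothing for items that lie where $\varphi$ is flat.

**Algorithm 1: TU$(D,B,\varphi)$.**

1. Let $\mathrm{sc}(D)$ be the least $k\in\{0,\dots,r\}$ such that at most $k$ records are $(h-k)$-heavy, or $r+1$ if there is no such $k$.
2. If $\mathrm{sc}(D)+\mathrm{Lap}(4)>r/2$, return $\bot$.
3. Empty every $(r+1)$-heavy record to obtain $D^\circ$. Put $H[x]=\varphi(M_0(x;D^\circ))$.
4. Return $\hat H[x]=H[x]+\mathcal N(0,\sigma^2)$, with independent noise for each $x$.

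**Lemma 2.** *On a fixed finite set of items, TU is $(\frac12,e^{-2L})$-DP under replacement of one record. If no record is $h$-heavy, then $D^\circ=D$ and $\Pr[\bot]\le e^{-2.5L}$.*

*Proof.* Let $D$ and $D'$ differ in one record. Order statistics interlace, so

$$M_{t-1}(x;D)\le M_t(x;D')\le M_{t+1}(x;D)\qquad(|t|<h).$$

Hence $g_t(x;D')\le g_{t+1}(x;D)$. If at most $k<r$ records are $(h-k)$-heavy in $D$, then at most $k+1$ are $(h-k-1)$-heavy in $D'$. So $\mathrm{sc}$ has sensitivity 1.

If either score is $r+1$, both are at least $r$. Each run then passes step 2 with probability at most $e^{-2.5L}$, and the privacy inequality follows.

Suppose both scores are at most $r$. Since $g_t$ is nondecreasing in $t$, step 3 empties at most $r$ records of each database. Each of $D^\circ$ and $D'^\circ$ is then within $r+1$ replacements of both $D$ and $D'$. Interlacing gives

$$|H[x]-H'[x]|\le\min\{g_{r+1}(x;D),\,g_{r+1}(x;D')\}.$$

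The left side is zero unless $x$ belongs to a nonempty record at an index where $D^\circ$ and $D'^\circ$ differ. There are at most $2r+2$ such records. None of them is $(r+1)$-heavy in the database where it survived. Therefore $\|H-H'\|_2^2\le(2r+2)\Delta^2$.

Gaussian noise is $(\varepsilon',\delta')$-DP for $\varepsilon'<1$ when its standard deviation exceeds the $\ell_2$ sensitivity times $\sqrt{2\ln(1.25/\delta')}/\varepsilon'$ (Dwork and Roth 2014, Theorem A.1). Our $\sigma$ meets this condition for $(\frac14,e^{-2L})$. Step 2 costs another $\frac14$.

Finally, if no record is $h$-heavy, the score is 0 and nothing is emptied. □

### 3.3 Learning the Resistances

Put $K=nL^5$ and $J=\lceil\sqrt{\kappa m}\rceil$. No item has level above $J$.

**Algorithm 2: Resistance estimation.** The input is $2h+1$ groups of $K$ users.

1. For each group $g$ and $1\le j\le J$, let $X_g[j]$ be the number of items whose mean count in the group has position in $[j+0.1,j+0.9]$.
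2. Let $J_g$ be the least $t\le J$ with $\sum_{j\le t}K/(K+X_g[j])\ge1$, or $J$ if there is none.
3. Draw $\hat J\in\{1,\dots,J\}$ with probability proportional to $\exp(\frac14\min\{\#\{g:J_g\le\hat J\},\#\{g:J_g\ge\hat J\}\})$.
4. Run TU on the records $(X_g[j])_{j\le\hat J}$ with $B=1$ and $\varphi(t)=\ln(1+t/K)$.
5. Return $\hat\rho_j=e^{-\hat H[j]}$ for $j\le\hat J$, and $\hat\rho_j=0$ for larger $j$. If TU returned $\bot$, return all zeros.

The *core* $Z_j$ of level $j$ is the set of items with position in $[j+0.2,j+0.8]$.

**Lemma 3.** *Algorithm 2 is $(1,e^{-2L})$-DP under replacement of one user. W.h.p., for all $j\ge1$ and all $x$,*

$$\hat\rho_j|Z_j|\le4K,\qquad \sum_{1\le j<\ell(x)}\hat\rho_j\ge\tfrac16\min\{1,KR(x)\}.\tag{4}$$

*Proof.* One user affects one group. Step 3 is a $\frac12$-DP exponential mechanism (McSherry and Talwar 2007), and Lemma 2 covers step 4.

Let $\nu_j=\mathbb EX_g[j]$ and $\rho_j=K/(K+\nu_j)=e^{-\varphi(\nu_j)}$. By Lemma 1, a group locates a non-tiny item to within $O(\sqrt{\kappa L/K})<0.1$ in position, except with probability $2e^{-20L}$. A tiny item with total count at most 1 is not counted in step 1. Therefore

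$$|Z_j|/2\le\nu_j\le N_j+1.$$

Each $X_g[j]$ is a sum of independent indicators. So w.h.p. $|X_g[j]-\nu_j|=O(\sqrt{L\nu_j}+L)$ for all $g$ and $j$, which gives

$$|\varphi(X_g[j])-\varphi(\nu_j)|=O\big(\sqrt{L\rho_j/K}\big)\le0.1.\tag{5}$$

The median of the $J_g$ has weight at least $e^{10L}$ in step 3, and each point outside their range has weight 1. So w.h.p. $\min_gJ_g\le\hat J\le\max_gJ_g$. By (5), $\sum_{j\le\hat J}\rho_j\le3$, and this sum is at least $e^{-0.1}$ unless $\hat J=J$.

It follows from (5) that $\sum_{j\le\hat J}g_h(j)^2=O(L/K)\le\Delta^2$, so no record in step 4 is $h$-heavy. W.h.p. TU passes and all its noise values have magnitude at most $\frac12$. Then $\rho_j/2\le\hat\rho_j\le2\rho_j$ for all $j\le\hat J$.

The first claim in (4) follows from $\rho_j\nu_j\le K$. If $\hat J\ge\ell(x)-1$, the second follows from $\rho_j\ge\frac13\min\{1,K/N_j\}$. Otherwise $\hat J<J$, and the sum in (4) is at least $e^{-0.1}/2$. □

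### 3.4 The Complete Mechanism: RT

We call the mechanism **RT**, for **R**esistance-guided **T**rimming. Put $B=nL^8$ and $n'=\lceil6nL^9/\varepsilon\rceil$. Let $\psi$ equal 0 up to $0.4$, equal 1 from $0.6$ on, and be linear in between.

**Algorithm 3: RT.**

1. Bring the database to exactly $n'$ records, by padding with empty records or by uniform sampling. From these, draw disjoint uniformly random groups for Algorithm 2, and one batch of $B+2h$ records for each $q\in\{1,2^{-1},\dots,2^{-2L}\}$.
2. Obtain $\hat\rho$ from Algorithm 2.
3. For each $q$, do the following on its batch.
   - Put $F_j=\min\{1,\frac6q\sum_{i\le j}\hat\rho_i\}$, $\alpha_j=F_j-F_{j-1}$ and $\varphi_q(\lambda)=\sum_{j\ge1}\alpha_j\psi(z(\lambda)-j)$.
   - Empty any record with more than $e^{4L}$ distinct items.
   - Retain each item of $U$ independently with probability $q$, and delete the others from the whole batch.
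   - Run TU with $B$ and $\varphi_q$ on the items occurring in the batch. Unless it returns $\bot$, release the items with $\hat H[x]>\frac12$.

The mechanism is symmetric. It draws coins only for items that occur, and it uses polynomially many arithmetic operations in the input size, $n'$ and $m$.

**Theorem 1.** *RT is $(\varepsilon,\delta)$-DP on all databases and outputs a subset of the union. For all rates with $\sum_x\lambda_x\le m$, given at least $n'$ users from the model, it releases each item $x$ with probability at least $\min\{1,nR(x)\}-\delta$.*

*Proof.* **Privacy.** Fix $\hat\rho$, the retention coins, and two batches that differ in one record. Together the batches contain at most $e^{6L}$ items. Running TU on all of these items is private by Lemma 2. The actual release differs from that run only if an absent item, which has $H[x]=0$, receives noise above $\frac12$. This has probability at most $e^{6L}e^{-12.5L}$. Thus each batch is $(\frac12,\delta)$-DP under replacement.

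The groups and batches are disjoint, so steps 2 and 3 together are $(1,\delta)$-DP under replacement. They use at most $3nL^9$ records, a fraction $\gamma\le\varepsilon/2$ of $n'$. Sampling without replacement improves the guarantee to $(\ln(1+\gamma(e-1)),\gamma\delta)$ (Balle, Barthe, and Gaboardi 2018), which is at least as strong as $(\varepsilon,\delta)$.

It remains to pass to addition and removal. For such neighbors, the $n'$ records in step 1 can be coupled to differ by at most one replacement. This is clear for padding. For sampling, replace the extra user, if drawn, by a uniformly chosen undrawn user.

**Utility.** Condition on a value of $\hat\rho$ satisfying (4), and fix $q$. The batch is independent of $\hat\rho$. By Markov's inequality, w.h.p. no record is emptied for its size.

We first show that w.h.p. no record is $h$-heavy. Take a non-tiny retained item $x$, with $v=v(\lambda_x)$. By Lemma 1(i), its counts all lie within $O(L(1+v))$ of $\lambda_x$. Hence

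$$M_h(x)-M_{-h}(x)=O(L^2(1+v)/B).\tag{6}$$

The mean of the first $B$ counts lies between $M_{-h}(x)$ and $M_h(x)$. So by Lemma 1(i) and (6), Lemma 1(ii) applies to every $M_t(x)$ with $\beta=O(L/\sqrt B)$. It gives $|z(M_t(x))-z(\lambda_x)|\le0.1$. For tiny items, w.h.p. $z(M_h(x))<1$.

Thus $g_h(x)=0$ unless $x$ lies in some core $Z_j$. In that case $\lambda_x\ge1/\kappa\ge100\beta^2$, so $M_{-h}(x)\ge\lambda_x/2$. The slope of $\varphi_q$ on $[M_{-h}(x),M_h(x)]$ is then at most $5\alpha_j\sqrt\kappa/v$. With (6),

$$g_h(x)^2=O(L^4\kappa/B^2)\cdot\alpha_j^2(1+1/\lambda_x).\tag{7}$$

Let $Y_i$ be the sum of $\alpha_j^2(1+1/\lambda_x)$ over all $j$ and all retained $x\in Z_j\cap W_i$. An item is retained and held by user $i$ with probability at most $q\min\{1,\lambda_x\}$. Using $\alpha_j\le6\hat\rho_j/q$, $\sum_j\alpha_j\le1$ and (4), we get

$$\mathbb EY_i\le\sum_j2q\alpha_j^2|Z_j|\le12\sum_j\alpha_j\hat\rho_j|Z_j|\le48K.$$

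The summands of $Y_i$ are independent and at most $1+\kappa$. By the Chernoff bound, w.h.p. $Y_i=O(K+L\kappa)=O(K)$ for all $i$. By (7), every record then has

$$\sum_{x\in W_i}g_h(x)^2=O(L^4\kappa K/B^2)=O(L^{-4})\le\Delta^2 .$$

Now fix $x$ and let $\pi=\min\{1,nR(x)\}$. We may assume $\pi>\delta$. Take a $q$ in the list with $\pi\le q\le2\pi$. Then $q\le\min\{1,KR(x)\}$, so (4) gives $F_{\ell(x)-1}=1$. If $x$ is retained, then $z(M_0(x))\ge\ell(x)-0.1$, and therefore $H[x]=1$. So $x$ is released with probability at least $q-O(e^{-2L})\ge\pi-\delta$. □

## 4 Comparison with All Symmetric Mechanisms

Fix a symmetric $(\varepsilon,\delta)$-DP mechanism $\mathcal A$, and let $D$ consist of $n$ users from the model. Write $S=\mathcal A(D)$ and $f(x)=\Pr[x\in S]$. We show that $\sqrt f$ behaves like a voltage whose energy in the network (1) is bounded.

**Lemma 4.** *Suppose users are independent, and the law of each is changed by at most $\tau$ in total variation. Then, for any event $E$ about the output, $\Pr[E]+\delta$ grows by a factor of at most $e^{7n\tau}$.*

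*Proof.* Change one user at a time. Let $p(c)$ be the probability of $E$ when that user's record is $c$. Applying DP twice gives $\sup p\le e^2\inf p+(1+e)\delta$, so $\sup p-\inf p\le7(\Pr[E]+\delta)$. The change therefore multiplies $\Pr[E]+\delta$ by at most $1+7\tau$. □

Counts with rates $\lambda$ and $\lambda'$ are within $|\lambda-\lambda'|$ in total variation. To see this, share the Gamma factor and add a Poisson increment. An item with rate 0 is never released, and $\ell(x)\le1$ implies $\lambda_x\le8/\kappa$ by (2). So Lemma 4 gives

$$f(x)=O(n\lambda_x\delta)=O(\delta)\qquad\text{if }\ell(x)\le1.\tag{8}$$

Call $(x,y)$ an *adjacent pair* if $\ell(x)=\ell(y)+1\ge2$. Let $1+\xi(C)$ be the likelihood ratio of one record when the rates of $x$ and $y$ are exchanged. Put $\Lambda_i=\prod_{l\le i}(1+\xi(C_l))$. Symmetry gives

$$f(y)=\mathbb E[\mathbf 1\{x\in S\}\Lambda_n],\qquad f(x)=\mathbb E[\mathbf 1\{y\in S\}\Lambda_n].\tag{9}$$

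**Lemma 5.** *For an adjacent pair, $\mathbb E\xi=0$ and $\mathbb E\xi^2=O(1/\kappa)$. Moreover, $\mathbb E[\mathbf 1_E\Lambda_i^k]=O(\Pr[E]+\delta)$ for all $i\le n$, all $k\in\{1,2\}$ and every event $E$ about the output.*

*Proof.* Write $v_x=v(\lambda_x)$ and $v_y=v(\lambda_y)$. By (2), $v_x=O(v_y)$ and $v_y\sqrt\kappa\ge1$. The count laws form an exponential family with natural parameter $\ln(\lambda/(1+a\lambda))$, whose derivative is $v^{-2}$. Hence

$$1+\xi(C)=e^{-d(C[x]-C[y])},\qquad d=\int_{\lambda_y}^{\lambda_x}\frac{dt}{v(t)^2}\le\frac4{v_y\sqrt\kappa}\le4.$$

If $2\le t\le2L$ and $td\le8$, then $v_x(e^{td}-1)=O(t/\sqrt\kappa)\le\frac12$. So (3) gives

$$\ln\mathbb E(1+\xi)^t\le-td(\lambda_x-\lambda_y)+O(t^2/\kappa)\le O(t^2/\kappa).\tag{10}$$

A likelihood ratio has mean 1, so $\mathbb E\xi=0$. Taking $t=2$ in (10) bounds $\mathbb E\xi^2$.

Suppose $v_y\sqrt\kappa\ge L$. Then (10) holds with $t=2L$, and $\mathbb E\Lambda_i^{2L}=O(1)$. Hölder's inequality gives $\mathbb E[\mathbf 1_E\Lambda_i^k]=O(\Pr[E]^{1-1/L})=O(\Pr[E]+e^{-L})$.

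Otherwise $\lambda_x-\lambda_y\le4v_x/\sqrt\kappa=O(L/\kappa)$. The total variation bound above gives $\mathbb E|\xi|\le4(\lambda_x-\lambda_y)\le1/n$. The law with density $(1+\xi)^k/\mathbb E(1+\xi)^k$ is then within $O(1/n)$ of the original law in total variation. The $i$ normalizing constants multiply to $O(1)$, and Lemma 4 finishes the proof. □

The next lemma says that disjoint pairs must share one privacy budget.

**Lemma 6.** *For any finite family of disjoint adjacent pairs $p=(x_p,y_p)$, there are numbers $\gamma_p\ge0$ such that*

$$\sum_p\gamma_p^2=O(\varepsilon^2n^2/\kappa),\qquad |f(x_p)-f(y_p)|\le\gamma_p\sqrt{f(x_p)+\delta}+O(n\delta/\sqrt\kappa).$$

*Proof.* Telescoping $\Lambda_{p,n}-1$ in (9) gives the exact identity

$$f(y_p)-f(x_p)=\sum_{i=1}^n\mathbb E\big[\mathbf 1\{x_p\in S\}\,\Lambda_{p,i-1}\,\xi_p(C_i)\big].\tag{11}$$

Fix $i$ and condition on the other records $D_{-i}$, which determine $\Lambda_{p,i-1}$. Let $\mu$ be the law of $S'=\mathcal A(D_{-i})$, and let $\mu_c$ be the law of $S$ when $C_i=c$. For an output $T$, let $w(T,c)$ be the ratio $\mu_c(T)/\mu(T)$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, with $w=1$ if $\mu(T)=0$. DP gives

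$$\sum_T|\mu_c(T)-w(T,c)\mu(T)|\le2\delta .$$

Define $b_{p,i}=\mathbb E_c[(w(S',c)-1)\xi_p(c)]$, where $c$ is a fresh record. This is a function of $D_{-i}$ and $S'$. The $i$-th term of (11) equals $\mathbb E[\mathbf 1\{x_p\in S'\}\Lambda_{p,i-1}b_{p,i}]$, up to an error of at most $2\delta\,\mathbb E|\xi_p|=O(\delta/\sqrt\kappa)$.

By DP and Lemma 5,

$$\mathbb E[\mathbf 1\{x_p\in S'\}\Lambda_{p,i-1}^2]\le e\,\mathbb E[\mathbf 1\{x_p\in S\}\Lambda_{p,i-1}^2]+\delta\,\mathbb E\Lambda_{p,i-1}^2=O(f(x_p)+\delta).$$

Cauchy–Schwarz now proves the second claim, with $\gamma_p$ a constant multiple of $\sum_i(\mathbb Eb_{p,i}^2)^{1/2}$.

The functions $\xi_p$ have mean zero and depend on disjoint sets of independent counts, so they are orthogonal. Since $|w-1|\le2\varepsilon$, Bessel's inequality gives $\sum_pb_{p,i}^2=O(\varepsilon^2/\kappa)$ pointwise. Hence

$$\sum_p\gamma_p^2=O\Big(n\sum_i\sum_p\mathbb Eb_{p,i}^2\Big)=O(\varepsilon^2n^2/\kappa).\qquad\square$$

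**Theorem 2.** *For all rates with $\sum_x\lambda_x\le m$, every symmetric $(\varepsilon,\delta)$-DP mechanism with $n$ users, and every item $x$,*

$$f(x)=O\big(\varepsilon^2nR(x)/L^3+n\delta\sqrt m\big).$$

*In particular, $f(x)\le\min\{1,nR(x)\}+O(n\delta\sqrt m)$. So RT with $n'$ users releases every $x$ with probability at least $f(x)-O(n\delta\sqrt m)$.*

*Proof.* Let $\ell=\ell(x)$. By (8) we may assume $\ell\ge2$. We may also assume $N_1,\dots,N_{\ell-1}>0$, since otherwise $R(x)=\infty$. Put $\eta=n\delta\sqrt m$ and $u=\sqrt{f+\eta}$. Let $\bar u_j$ be the average of $u$ on level $j$, which is a finite set for $j\ge1$.

For $1\le j\le\ell-2$, take a uniformly random matching of size $k_j=\min\{N_j,N_{j+1}\}$ between levels $j+1$ and $j$. The average of $u(x_p)-u(y_p)$ over its pairs has expectation $\bar u_{j+1}-\bar u_j$. Fix a matching $P_j$ whose average is at least this large.

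Apply Lemma 6 to the union of the $P_j$ with $j$ odd, and again with $j$ even. Dividing its inequality by $u(x_p)+u(y_p)$ gives $|u(x_p)-u(y_p)|\le\gamma_p+O(n\delta/\sqrt{\kappa\eta})$. There are at most $\sqrt{\kappa m}$ levels, so

$$\bar u_{\ell-1}-\bar u_1\le\sum_j\sum_{p\in P_j}\frac{\gamma_p}{k_j}+O(\sqrt\eta)\le\Big(\sum_p\gamma_p^2\Big)^{1/2}\Big(\sum_j\frac1{k_j}\Big)^{1/2}+O(\sqrt\eta).$$

Here $\sum_j1/k_j\le2R(x)$ and $\sum_p\gamma_p^2=O(\varepsilon^2n/L^3)$. Also $\bar u_1=O(\sqrt\eta)$ by (8). Finally, (9) and Lemma 5 give $f(x)=O(f(y)+\delta)$ for every $y$ on level $\ell-1$, so $u(x)=O(\bar u_{\ell-1})$. Squaring proves the bound. The last claim follows from Theorem 1. □

At most $\kappa m$ items have positive level. Using (8) for the others, we obtain

$$\mathbb E|S|\le\sum_x\min\{1,nR(x)\}+O(\delta\kappa nm^{3/2}).\tag{12}$$

The proof exchanges only items of positive level. Its bounds therefore hold for an arbitrary mechanism on average over a random relabeling of those items.

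## 5 Knowledge Transfer

Carvalho, Wang, and Gondara (2022) also guide their mechanism with a public corpus, possibly from another domain. Such data breaks symmetry. Suppose it is summarized by a partition of $U$ into $T$ classes, for example by dyadic ranges of the public count. We assume no relation between the classes and the rates. Let $R^{\rm pub}(x)$ be (1) with only the items in the class of $x$ counted.

**Theorem 3.** *With $n$ users, every $(\varepsilon,\delta)$-DP mechanism that is symmetric within each class releases $x$ with probability at most $\min\{1,nR^{\rm pub}(x)\}+O(n\delta\sqrt m)$. With $O(TnL^9/\varepsilon)$ users, a single $(\varepsilon,\delta)$-DP mechanism releases every $x$ with probability at least $\min\{1,nR^{\rm pub}(x)\}-\delta$.*

*Proof.* For the first claim, choose all pairs in the proof of Theorem 2 within the class of $x$. For the second, multiply $n'$ by $T$. Run steps 2 and 3 of RT once per class, on disjoint users whose records are restricted to that class. The proof of Theorem 1 applies unchanged. □

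Public data thus helps by removing from $N_j$ the items that it can tell apart from $x$. Since $R^{\rm pub}\ge R$, a mismatched corpus costs at most the factor $T$ in users.

## 6 Impact of Item Frequency

### 6.1 Arbitrary Distributions

**Lemma 7.** *Let $\tilde z$ be another increasing position function, with $\tilde z(0)=0$ and $\tilde z'\ge2z'$ on $(0,\lambda^*]$. The resistance defined from $\tilde z$ satisfies $\tilde R(\lambda)\ge R(\min\{\lambda,\lambda^*\})$.*

*Proof.* Each level $j$ in the sum for $R(\min\{\lambda,\lambda^*\})$ becomes an interval of length at least 2 within $[2,\tilde z(\lambda)]$. That interval contains a whole new level, which holds at most $N_j$ items. These new levels are distinct. □

This lemma also removes the need to know $a$. Some $a'\in\{1,2^{-1},\dots,2^{-2L}\}$ satisfies $a'\ge a$ and at most doubles $v^2$ on $[0,m]$. The counts satisfy (3) for $a'$, and Lemma 7 applies to RT with parameters $a'$ and $8n$. Trying every $a'$ on disjoint users costs another factor $O(L)$.

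**Theorem 4.** *(i) A symmetric set-only $(\varepsilon,\delta)$-DP mechanism with $O(nL^9/\varepsilon)$ users releases every $x$ with probability at least $\min\{1,nR(\min\{\lambda_x,1\})\}-\delta$.*

*(ii) If $a\le1/L$, every symmetric set-only $(\varepsilon,\delta)$-DP mechanism with $n$ users has $f(x)\le\min\{1,nR(\min\{\lambda_x,2L\})\}+O(n\delta\sqrt m)$.*

*Proof.* (i) The indicator of presence has mean $\mu(\lambda)=1-(1+a\lambda)^{-1/a}\le\lambda$. It satisfies (3) with rate $\mu$ and $a=0$. Run RT on the indicators with parameters $a=0$ and $144n$, keeping the same $L$. Its position function is $\tilde z=12\sqrt{\kappa\mu(\lambda)}$. On $(0,1]$ we have $\mu'\ge1/6$, so $\tilde z'\ge\sqrt{\kappa/\lambda}\ge2z'$. Apply Theorem 1 and Lemma 7.

(ii) A user misses an item of rate at least $2L$ with probability at most $3^{-L}$. So replacing every $\lambda_x$ by $\min\{\lambda_x,2L\}$ changes the joint law of the sets by at most $\delta$ in total variation. It leaves $N_j$ unchanged for $j<\lfloor z(2L)\rfloor$. Apply Theorem 2 to the new rates. □

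### 6.2 Zipf's Law

Fix $s>1$ and $\varepsilon$. Constants, including $L_0$, may now depend on them, and $\tilde\Theta$ hides powers of $L$. Let item $k=1,2,\dots$ have rate $\lambda_k=\lambda_1k^{-s}$, where $\lambda_1=m/\zeta(s)\ge1$. Write $k(\lambda)=(\lambda_1/\lambda)^{1/s}$.

**Lemma 8.** *If $z(\lambda)\ge2$, then $\min\{1,nR(\lambda)\}=\Theta(\min\{1,nI(\lambda)/k(\lambda)\})$.*

*Proof.* Let $w_j$ be the decrease of $k(\cdot)$ across level $j\ge1$, so that $|N_j-w_j|<1$. By (2), $I$ and $k$ vary by bounded factors across the level, and $\ln\lambda$ grows by $\Theta(I^{-1/2})$. Hence $w_j=\Theta(k/\sqrt I)$, and

$$\sum_{j=1}^{\lfloor z(\lambda)\rfloor-1}\frac1{w_j}=\Theta\Big(\int_{z^{-1}(1)}^{z^{-1}(\lfloor z(\lambda)\rfloor)}\frac{I(t)}{k(t)}\,\frac{dt}t\Big)=\Theta\Big(\frac{I(\lambda)}{k(\lambda)}\Big).$$

The last step uses two facts. The derivative of $\ln(I/k)$ with respect to $\ln t$ lies in $[1/s,1+1/s]$. The upper limit is $\Theta(\lambda)$ and at least twice the lower limit.

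If all these $w_j$ are at least 2, then $N_j=\Theta(w_j)$ and we are done. Otherwise some $w_j<2$, and $N_j\le2$ for that $j$. Both sides of the claim are then $\Theta(1)$. □

**Theorem 5.** *Let $\delta\le(nm)^{-2}$ and $n\ge L^{10}$. The largest expected output size of a symmetric $(\varepsilon,\delta)$-DP mechanism with $n$ users is*

$$\tilde\Theta\Big(\min\big\{(nm)^{1/s},\ (n^2m)^{1/(s+1)},\ n^2/a\big\}\Big).$$

*For symmetric set-only mechanisms, the same formula holds with $n^2$ in place of $n^2/a$.*

*Proof.* By (2), the items of level at least 2 are the first $k_0=\Theta((\kappa m)^{1/s})$. Put $k_1=(n\kappa m)^{1/(s+1)}$ and $k_2=n\kappa/a$. Since $I(\lambda)=\Theta(\kappa\min\{\lambda,1/a\})$, Lemma 8 gives

$$\min\{1,nR(\lambda_k)\}=\Theta\big(\min\{1,(k_1/k)^{s+1},k_2/k\}\big)\qquad(k\le k_0).$$

Let $k^*=\min\{k_0,k_1,k_2\}$. The terms with $k\le k^*$ are $\Theta(1)$, and the whole sum is $O(Lk^*)$. The upper bound follows from (12), whose error term is $O(L^3)$. The lower bound follows from Theorem 1 and the same calculation, with the parameter $\lfloor\varepsilon n/(10^3L^9)\rfloor$ in place of $n$.

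Now consider set-only mechanisms. If $a>1/L$, the upper bound just proved suffices. Otherwise apply Theorem 4(ii) and Lemma 8 to the items of level at least 2, and (8) to the rest. The at most $k(2L)$ items with rate at least $2L$ contribute $O(nI(2L))=O(n\kappa L)$. The other items of level at least 2 contribute $O(\sum_{k\le k_0}n\kappa L/k)$. The total is $\tilde O(n^2)$.

For the set-only lower bound, apply Theorem 4(i) and Lemma 8, again with $n$ replaced by the smaller parameter. If $k(1)\ge n\kappa$, the items with rate at least 1 contribute $\Omega(n\kappa)$. Otherwise every item $k\le\min\{k_0,k_1\}$ is released with probability $\Omega(1)$. □

Up to logarithms, counts therefore help on Zipf data exactly when documents are long ($m\gg n^{2s}$) and local rates track global ones ($a\ll1$). A few institutions holding large, similar corpora fit this description. With many users and short documents, the model allows at most a polylogarithmic gain. This is consistent with the modest improvements reported for GW.

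## 7 Conclusion

In the Poisson and negative binomial models, the resistance (1) determines how likely an item can be to appear in a private set union. One efficient mechanism attains this law for every distribution and every item. The law also quantifies the value of local counts and of a public partition.

The utility results assume independent counts, and we do not treat correlated items. The overhead $O(L^9/\varepsilon)$ has not been optimized and is too large for practical use. Reducing it, and determining the instance-wise dependence on $\varepsilon$ as $\varepsilon\to0$, remain open.
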